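\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\St}{\mathcal{S}}
\newcommand{\Prec}{\mathcal{P}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}

\title{Distributional Robustness of Linear Temporal-Difference Values:\\ An Exact Worst Case and an Exponential Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
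Derman and Mannor (2020) bound the Wasserstein distributionally robust value of a policy from below by its empirical value minus a multiple of the radius. Their coefficient is explicit for tabular values and unspecified under linear approximation. We study how small the regularizer can be when the approximation is the on-policy temporal-difference (TD) fixed point of a finite irreducible chain. For fixed features and reward, we show that the closed convex hull of the normalized TD solutions, over all transition models and discount factors, is an explicit polytope. This determines the best sample-independent regularizer as the discount tends to one, and that regularizer does not shrink with the radius. The same argument gives the optimal sup-norm approximation factor of TD that is uniform over models and discounts. A sample-dependent coefficient always exists. However, on a grid whose two coordinates are one-hot encoded by $m$ features, its worst case over bounded rewards and states is $e^{\Theta(m)}$ at every fixed discount, even around the uniform transition model. Monte Carlo regression with the same features stays within $O(m)$.
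\end{abstract}

\section{Introduction}

The transition model of a Markov Decision Process (MDP) is usually estimated from data, so the value that it assigns to a policy may be too optimistic. Distributionally robust evaluation guards against this by taking the worst expected value over a ball of distributions on models. \citet{derman2020} propose a cheaper substitute: average the values of the estimated models and subtract a regularizer proportional to the radius. For tabular values their coefficient scales as $(1-\gamma)^{-2}$, where $\gamma$ is the discount factor. For large state spaces, their Thm.~3.2 states the same inequality for a linear approximation $\Phi(s)^\top\w_p$, with a coefficient $\eta_s^\pi$ that is not quantified. The substitute is useful only if this coefficient is moderate.

The question has a counterpart in supervised learning. Fix a design matrix and its responses, and let an adversary reweight the observations. The normal equations can become arbitrarily ill-conditioned, yet the least-squares fit stays bounded \citep{stewart1989,todd1990}. Indeed, the fit is always an average of exact interpolants of subsets of the data \citep{bental1990}.

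In reinforcement learning (RL) the adversary has more power. The transition model determines both the weights of the temporal-difference (TD) equations and their bootstrapped targets, and these equations are not symmetric. Classical guarantees do not settle the matter, because they measure the error under the stationary distribution, which the adversary changes. A robust value concerns one given state, and a $1$-Wasserstein ball of any positive radius can put mass on models far from its center.

We compute this worst case and use it to locate the limits of the regularization approach. Sec.~\ref{sec:background} sets up the problem. In Sec.~\ref{sec:polytope}, Thm.~\ref{thm:polytope} identifies the closed convex hull of all normalized on-policy TD solutions for given features and reward. Thm.~\ref{thm:free} deduces that a sample-independent coefficient need not exist, and Thm.~\ref{thm:dependent} supplies a sample-dependent one. In Sec.~\ref{sec:lower}, Thm.~\ref{thm:grid} shows that the best sample-dependent coefficient can be exponential in the number of features, even for one-hot coordinates and well-conditioned, rapidly mixing estimates. Proofs are deferred to the Appendix.

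\textbf{Related Work. }
Exact relations between robustness and regularization are known for tabular rectangular MDPs \citep{derman2021}; see \citet{grandclement2026} for a recent account of robust MDPs. \citet{tamar2014} project a robust Bellman operator using fixed weights, whereas here each model has its own approximation.

The error of linear TD in the stationary $L^2$ norm is well understood \citep{tsitsiklis1997,yu2010,mou2020}, and we use its description as an oblique projection \citep{scherrer2010}. In the sup norm, \citet{amortila2023} obtain approximation factors governed by the smallest singular value of the TD matrix. That value is not bounded away from zero as the model and the discount vary. Our factor depends on the features alone and is exact for each feature matrix. \citet{perkins2002} prove Lipschitz dependence of TD solutions on the policy, over policies that keep the stationary probabilities bounded below. Layer-by-layer error amplification, which drives our example, appears in the off-policy lower bound of \citet{wang2020}. Here it occurs on-policy and without sampling noise.

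Two earlier results are closest to our method. \citet{forsgren1996} extended the least-squares boundedness theorem to \emph{symmetric} diagonally dominant weights, and \citet{ollivier2018} showed that TD on a \emph{reversible} chain minimizes a Dirichlet-type norm. Together they give the containments of Thm.~\ref{thm:polytope} for reversible chains. We remove reversibility at no cost in the constant, by an argument in the spirit of the transfer principle of \citet{hardy1952}.

\textbf{Notation. }
We write $\one$ for the all-ones vector, $\one_x$ for the indicator of state $x$, and $[k]:=\{1,\dots,k\}$. For a distribution $d$, let $\norm{f}_d^2:=\sum_x d(x)f(x)^2$. The total variation norm is $\norm{\cdot}_{\rm TV}:=\frac12\norm{\cdot}_1$. For matrices, $\norm{\cdot}_\infty$ is the operator norm induced by the sup norm.

\section{From Tabular to Approximate Robust Values}
\label{sec:background}

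\subsection{Markov Decision Process}

Let $\St$ be a finite set of at least two states and let $\gamma\in(0,1)$. We fix a stationary deterministic policy and drop it from the notation. A transition model is then a stochastic matrix $p$ with rows $p_x$, and the reward is a vector $r$ with $\norm{r}_\infty\le R_{\max}$. The value function is $v_p=(I-\gamma p)^{-1}r$. Let $\Prec$ be the set of irreducible models. Each $p\in\Prec$ has a positive stationary distribution $d_p$, and we set $D_p:=\diag(d_p)$.

\subsection{Linear Temporal-Difference Approximation}

Let $\Phi\in\R^{\St\times m}$ have rank $m$, rows $\Phi(s)^\top$ and column space $\Lin$. The \emph{TD value} $u_p=\Phi\w_p$ is the element of $\Lin$ that solves
\begin{equation}
\label{eq:td}
\Phi^\top D_p\,(r+\gamma p\,u_p-u_p)=0 .
\end{equation}
\citet{derman2020} leave $\w_p$ implicit and refer to \citet{bertsekas1996} for its properties. All our statements concern the standard choice \eqref{eq:td} and its multi-step version below.

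If $d$ is stationary for $p$, Jensen's inequality gives $\norm{pf}_d\le\norm{f}_d$. Hence
\begin{equation}
\label{eq:coercive}
f^\top \diag(d)(I-\gamma p)f\ge(1-\gamma)\norm{f}_{d}^2\qquad\text{for all }f .
\end{equation}
It follows that $u_p$ is well defined and that $\norm{u_p}_{d_p}\le\norm{r}_{d_p}/(1-\gamma)$.

Whenever $\Phi^\top A\Phi$ is invertible, let $\Pi_A:=\Phi(\Phi^\top A\Phi)^{-1}\Phi^\top A$. For $\lambda\in[0,1]$, the TD($\lambda$) value is $u_p^\lambda:=\Pi_Av_p$ with
\[
A=D_p(I-\gamma\lambda p)^{-1}(I-\gamma p)=D_p(I-\gamma_\lambda p^{(\lambda)}).
\]
Here $\gamma_\lambda:=\gamma(1-\lambda)/(1-\gamma\lambda)$, and $p^{(\lambda)}:=(1-\gamma\lambda)(I-\gamma\lambda p)^{-1}p$ is a stochastic matrix that preserves $d_p$. Thus $u_p^0=u_p$, while $u_p^1$ is the Monte Carlo regression of $v_p$ on the features.

\subsection{Wasserstein Ambiguity and the Robustness Gap}

Let $\hat p_1,\dots,\hat p_n\in\Prec$ be model estimates with empirical distribution $\hat\mu_n$. The ambiguity set $\mathfrak M_\alpha(\hat\mu_n)$ consists of the mixtures $\frac1n\sum_i\mu_i$ in which each $\mu_i$ is a law on $\Prec$ with independent rows and
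\[
\frac1n\sum_{i=1}^n\E_{p\sim\mu_i}\norm{p_x-\hat p_{i,x}}_{\rm TV}\le\alpha\qquad\text{for all }x\in\St .
\]
This is the mixture form used in the proofs of \citet{derman2020}. For $n=1$ it is their rectangular $1$-Wasserstein ball, restricted to irreducible models. Our lower bounds use only Dirac measures, and our upper bounds do not use the independence of the rows.

\begin{definition}
The \textbf{robustness gap} at state $s$ and the \textbf{best coefficient} are
\[
\gap_s(\alpha):=\frac1n\sum_{i=1}^nu_{\hat p_i}(s)-\inf_{\mu\in\mathfrak M_\alpha(\hat\mu_n)}\E_{p\sim\mu}[u_p(s)],
\qquad
\eta_s^*:=\sup_{\alpha>0}\frac{\gap_s(\alpha)}{\alpha}.
\]
\end{definition}

A regularizer $\eta\alpha$ is valid at all radii if and only if $\eta\ge\eta_s^*$.\footnote{In the proof of \citet[Thm.~3.2]{derman2020}, $\eta_s^\pi$ is the radius of the effective domain of a convex conjugate taken over a bounded set of models. The conjugate of a bounded function on such a set is finite everywhere, so that definition does not yield a finite coefficient.}

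\section{Regularization and the TD Polytope}
\label{sec:polytope}

We first describe where the TD value can go as the model varies, and then derive the consequences for regularizers.

\subsection{Interpolants and the Range of TD}

\begin{definition}
A \textbf{probe} is either an \textbf{anchor} $\one_x$ or a \textbf{link} $\one_x-\one_y$, with one link for each pair of distinct states. A set $B$ of $m$ probes, arranged as the columns of a matrix $Z_B$, is a \textbf{basis} if $Z_B^\top\Phi$ is invertible. A basis defines two interpolants in $\Lin$:
\begin{itemize}
\item $g_B$ equals $r$ at the anchors of $B$ and takes equal values at the two ends of each link of $B$;
\item $\Pi_Bv:=\Phi(Z_B^\top\Phi)^{-1}Z_B^\top v$ equals $v$ at the anchors of $B$ and has the same increment as $v$ across each link of $B$.
\end{itemize}
We set $G:=\max_B\norm{g_B}_\infty$ and $K(\Phi):=\max_B\norm{I-\Pi_B}_\infty$.
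\end{definition}

There are finitely many bases, and none of these objects involves a transition model or a discount factor. Call a square matrix \emph{dominant} if its off-diagonal entries are nonpositive and its row and column sums are nonnegative. The TD($\lambda$) matrices above are dominant.

\begin{theorem}[\textbf{TD Polytope}]
\label{thm:polytope}
Let $\Phi$ have full column rank.
\begin{enumerate}
\item[(i)] For every reward $r$,
\[
\overline{\conv}\,\{(1-\gamma)u_p:\ p\in\Prec,\ \gamma\in(0,1)\}=\conv\{g_B:\ B\text{ a basis}\}.
\]
\item[(ii)] If $A$ is dominant and $\Phi^\top A\Phi$ is invertible, then $\Pi_Av\in\conv\{\Pi_Bv: B\text{ a basis}\}$ for every $v$. In particular, for all $p\in\Prec$, $\gamma$, $\lambda$ and $r$,
\[
\norm{v_p-u_p^\lambda}_\infty\le K(\Phi)\,\min_{f\in\Lin}\norm{v_p-f}_\infty .
\]
No smaller constant is valid for all $p$, $\gamma$ and $r$, even for $\lambda=0$ and reversible $p$.
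\end{enumerate}
\end{theorem}

The bound in (ii) needs no lower bound on stationary probabilities or feature covariances, and it does not deteriorate as $\gamma\to1$. The key matrix of emphatic TD is dominant too \citep{sutton2016}, so the bound extends to its fixed point. Ordinary off-policy TD admits no such bound \citep{kolter2011}.

\begin{corollary}
\label{cor:features}
\begin{enumerate}
\item[(i)] For state aggregation with $m$ cells, $K(\Phi)\le2m$, with equality if every cell contains at least two states.
\item[(ii)] For binary features with at most $\ell$ ones per state, $G\le m(2\ell)^{m/2}R_{\max}$ and $K(\Phi)\le1+2m(2\ell)^{m/2}$.
\end{enumerate}
\end{corollary}

For comparison, the classical sup-norm factor for aggregation is of order $1/(1-\gamma)$ \citep{tsitsiklis1996}.

\subsection{Optimal Regularizers}

The tabular regularizer can be chosen before seeing the data. The smallest regularizer with this property is $\mathcal R_s(\alpha,\gamma):=\sup\gap_s(\alpha)$, where the supremum runs over all $n$ and all $\hat p_1,\dots,\hat p_n\in\Prec$.

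\begin{theorem}[\textbf{Sample-Independent Case}]
\label{thm:free}
Let $\alpha>0$ and $s\in\St$.
\begin{enumerate}
\item[(i)] For every reward $r$,
\[
\sup_{\gamma\in(0,1)}(1-\gamma)\mathcal R_s(\alpha,\gamma)=\lim_{\gamma\to1}(1-\gamma)\mathcal R_s(\alpha,\gamma)=\max_Bg_B(s)-\min_Bg_B(s).
\]
\item[(ii)] Suppose that $\Phi(s)$ is nonzero and lies in the span of the feature vectors of the other states. For $r=R_{\max}\one_s$ and every $\gamma$, we have $\mathcal R_s(\alpha,\gamma)\ge R_{\max}/(1-\gamma)$.
\end{enumerate}
\end{theorem}

The right-hand sides do not depend on $\alpha$. In the situation of (ii), no regularizer chosen independently of the sample vanishes with the radius, so none has the form $\eta\alpha$ with $\eta$ finite.

The linear form is recovered if the coefficient may depend on the conditioning of the estimates. For $\hat p\in\Prec$, define the finite quantities
\[
\chi(\hat p):=\max_{0\ne f\in\Lin}\frac{\norm{f}_\infty^2}{\norm{f}_{d_{\hat p}}^2},
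\qquad
\tau(\hat p):=\max_{\xi\ne0,\ \xi^\top\one=0}\frac{\norm{\xi}_1}{\norm{\xi^\top(I-\hat p)}_1}.
\]
The first is the largest leverage of a state. The second controls the sensitivity of the stationary distribution.

\begin{theorem}[\textbf{Sample-Dependent Case}]
\label{thm:dependent}
If $\chi(\hat p_i)\le\chi$ and $\tau(\hat p_i)\le\tau$ for all $i\in[n]$, then for all $s\in\St$,
\[
\eta_s^*\le|\St|\,\chi\,(4\tau+2)\,\frac{R_{\max}+G}{(1-\gamma)^2}.
\]
\end{theorem}

Only the estimates need to be well conditioned; the other models in the ball may be arbitrarily close to reducible. The dependence on $\gamma$ is the tabular one, but $G$ can be exponential in $m$. We now show that an exponential factor cannot be avoided.

\section{Exponential Lower Bounds}
\label{sec:lower}

Let $\St=\{0,\dots,N-1\}^2$ with $N\ge4$, and encode each coordinate by one-hot features. After one redundant feature is dropped, $m=2N-1$ and $\Lin$ is the space of functions $f(i,j)=a_i+c_j$. Throughout this section $R_{\max}=1$.

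Call a model \emph{regular} if it is doubly stochastic and all its entries are at least $1/(2N^2)$. A regular model has a uniform stationary distribution and mixes in $O(1)$ steps. The simplest example is the \emph{uniform model} $U$, whose entries all equal $1/N^2$.

\begin{theorem}[\textbf{One-Hot Grid}]
\label{thm:grid}
Let $\gamma\in(0,1)$ and $H:=1/(1-\gamma)$. The lower bounds below hold for $r=\one_{(1,0)}$ at some state $s$. The upper bounds hold for all rewards and states.
\begin{enumerate}
\item[(i)] For every sample of regular models,
\[
(1+\gamma/2)^{m-5}-H\ \le\ \eta_s^*\ \le\ 20\,m^4\,2^mH^2 .
\]
\item[(ii)] Let $n=1$ and $\hat p_1=U$. For $4/N\le\alpha\le1$,
\[
\gap_s(\alpha)\ge(1+\gamma\alpha/4)^{2\lfloor\alpha N/4\rfloor-2}-H .
\]
\item[(iii)] For a model $\hat p$, let $\Prec_\alpha(\hat p):=\{p\in\Prec:\max_x\norm{p_x-\hat p_x}_{\rm TV}\le\alpha\}$. For $1/N\le\alpha\le1/2$, there is a regular $\hat p$ such that, with $n=1$ and $\hat p_1=\hat p$,
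\[
\gap_s(\alpha)\ge u_{\hat p}(s)-\inf_{p\in\Prec_\alpha(\hat p)}u_p(s)\ge(1+\gamma/4)^{2\lfloor\alpha N\rfloor-2}-H .
\]
\item[(iv)] For every regular $\hat p$, every $\alpha>0$ and every $p\in\Prec_\alpha(\hat p)$,
\[
\norm{u_{\hat p}-u_p}_\infty\le460\,N^3H^2\,\alpha\,2^{32\alpha N}.
\]
\end{enumerate}
\end{theorem}

Fix $\gamma$ and let $m$ grow. By (i), the best coefficient is $e^{\Theta(m)}$, although every true value lies in $[0,H]$. Large radii are not needed: by (ii), the gap around the uniform model is superpolynomial as soon as $\alpha\gg\sqrt{\log m/m}$. Parts (iii) and (iv) locate the transition for the robust MDP with uncertainty set $\Prec_\alpha(\hat p)$. A polynomial coefficient works around all regular models if and only if $\alpha=O(\log m/m)$.

In (iii), the model $\hat p$ either applies a fixed involution of the states or restarts uniformly, each with probability $1/2$. The adversary changes only the restart distribution. It makes about $\alpha N$ grid rows and columns rare, at widely separated scales. Each of their weights is then fitted on a single state, whose target bootstraps from weights fitted at earlier scales. The weights obey a Fibonacci-type recursion.

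The growth is caused by bootstrapping, and a small amount of it suffices.

\begin{proposition}
\label{prop:lambda}
On the one-hot grid, let $\lambda\in[0,1]$.
\begin{enumerate}
\item[(i)] For $r=\one_{(1,0)}$, we have $\inf_{p\in\Prec}u_p^\lambda(0,N-2)\le-(1+(1-\lambda)\gamma/2)^{m-5}$.
\item[(ii)] If $1-\lambda\le(1-\gamma)/(2m)$, then $\norm{u_p^\lambda}_\infty\le(2m+1)/(1-\gamma)$ for all $p\in\Prec$ and all rewards. This includes Monte Carlo regression.
\end{enumerate}
\end{proposition}

\section{Discussion}

The regularization bound of \citet{derman2020} holds for linear TD values with a finite, sample-dependent coefficient. In general, that coefficient can be made neither sample-independent nor polynomial in the number of features.

The obstruction is specific to stationary weights combined with bootstrapping. The badly predicted states are very rare under the perturbed model, which is consistent with the $L^2$ theory. Other weights can avoid the problem at one chosen state $s$. If $\one\in\Lin$ and $d_p$ is replaced by the discounted occupancy from $s$, testing \eqref{eq:td} against $\one$ gives $u_p(s)=v_p(s)$.

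Some questions remain open. Thm.~\ref{thm:polytope} is exact over all discounts jointly, and is only an outer bound at a fixed discount. The bases of the exponentials in Thm.~\ref{thm:grid} do not match. Finally, the upper bound (iv) concerns models whose rows all move by at most $\alpha$. For the full Wasserstein ball at small radii, we have only the weaker upper bound implied by (i).

\appendix

\section{Preliminaries on Weighted Least Squares}

Give each probe $z$ a target $t_z\in\R$ and a weight $\omega_z\ge0$, with positive weights on all anchors. The \emph{fit} is the unique minimizer of $\sum_z\omega_z(z^\top f-t_z)^2$ over $f\in\Lin$. It is characterized by
\begin{equation}
\label{eq:normal}
\Phi^\top\sum_z\omega_z(z^\top f-t_z)\,z=0 .
\end{equation}
For a basis $B$, let $f_B\in\Lin$ be defined by $z^\top f_B=t_z$ for $z\in B$. We use two kinds of targets. The targets $t_z=z^\top v$ give $f_B=\Pi_Bv$. The \emph{reward targets}, equal to $r(x)$ on the anchor $\one_x$ and to $0$ on links, give $f_B=g_B$.

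The first lemma is classical \citep{bental1990}.

\begin{lemma}
\label{lem:ls}
The fit equals $\sum_B\theta_Bf_B$, where $\theta$ is the probability vector on bases with $\theta_B\propto\det(Z_B^\top\Phi)^2\prod_{z\in B}\omega_z$. In particular, if the weights equal $1$ on a basis $B$ and tend to $0$ elsewhere, the fit tends to $f_B$.
\end{lemma}

\begin{proof}
Let $X$ have rows $z^\top\Phi$, let $\Omega=\diag(\omega)$, and let $X^{(j)}$ be $X$ with its $j$th column replaced by $t$. Write the fit as $\Phi\w$. By Cramer's rule and the Cauchy--Binet formula,
\[
\w_j=\frac{\det(X^\top\Omega X^{(j)})}{\det(X^\top\Omega X)}
=\frac{\sum_B\det(X_B)\det(X_B^{(j)})\prod_{z\in B}\omega_z}{\sum_B\det(X_B)^2\prod_{z\in B}\omega_z},
\]
where the subscript $B$ selects rows. Only bases contribute to these sums. For a basis, Cramer's rule gives $\det(X_B^{(j)})=\det(X_B)(X_B^{-1}t_B)_j$.
\end{proof}

The next lemma replaces a nonreversible chain by a symmetric one, as far as its action on a single vector is concerned.

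\begin{lemma}[\textbf{Symmetrization}]
\label{lem:sym}
Let $A$ be dominant and $f\in\R^\St$. There are weights $\omega_z\ge0$ such that $Af=\sum_z\omega_z(z^\top f)z$. If all row and column sums of $A$ vanish, the anchors can be given weight $0$.
\end{lemma}

\begin{proof}
Suppose first that all row and column sums vanish. Then $A=c(I-Q)$ for some $c>0$ and some doubly stochastic $Q$. It suffices to show that $Af$ lies in the cone generated by the vectors $\one_x-\one_y$ with $f(x)>f(y)$, since each coefficient can then be divided by $f(x)-f(y)$.

By Farkas' lemma, we must check that $h^\top Af\ge0$ for every $h$ such that $f(x)>f(y)$ implies $h(x)\ge h(y)$. Such an $h$ is ordered in the same way as $f$. The rearrangement inequality gives $h^\top\Sigma f\le h^\top f$ for every permutation matrix $\Sigma$. By Birkhoff's theorem, $Q$ is a convex combination of permutation matrices, so $h^\top Qf\le h^\top f$, as required.

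In general, add a state $o$, set $f(o)=0$, and apply the first case to
\[
\begin{pmatrix}A&-A\one\\-\one^\top A&\one^\top A\one\end{pmatrix}.
\]
This matrix is dominant with zero row and column sums. Restricting the resulting identity to the coordinates in $\St$ turns the links to $o$ into anchors.
\end{proof}

Conversely, every fit with positive weights comes from a TD problem.

\begin{lemma}
\label{lem:realize}
Let all weights $\omega_z$ be positive. For all $\gamma$ close enough to $1$, there is a reversible $p^\gamma\in\Prec$ with the following properties: $p^\gamma\to I$ as $\gamma\to1$, and for every reward,
\begin{itemize}
\item $(1-\gamma)u_{p^\gamma}$ is the fit to the reward targets;
\item $u_{p^\gamma}$ is the fit to the targets $z^\top v_{p^\gamma}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Omega_0$ be the diagonal matrix of anchor weights and let $\Lambda:=\sum_{z\text{ link}}\omega_zzz^\top$. Set
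\[
p^\gamma:=I-\tfrac{1-\gamma}{\gamma}\,\Omega_0^{-1}\Lambda .
\]
Its rows sum to one and its off-diagonal entries are positive. Its diagonal is positive for $\gamma$ near $1$. Since $\Omega_0p^\gamma$ is symmetric, $p^\gamma$ is reversible and $D_{p^\gamma}$ is proportional to $\Omega_0$. Moreover, $\Omega_0(I-\gamma p^\gamma)=(1-\gamma)(\Omega_0+\Lambda)$. Thus \eqref{eq:td} can be written in either of the forms
\[
\Phi^\top\big[(\Omega_0+\Lambda)(1-\gamma)u_{p^\gamma}-\Omega_0r\big]=0,
\qquad
\Phi^\top(\Omega_0+\Lambda)(u_{p^\gamma}-v_{p^\gamma})=0 .
\]
These are the equations \eqref{eq:normal} for the two kinds of targets.
\end{proof}

\section{Regularization and the TD Polytope}

\subsection{Proof of Theorem \ref{thm:polytope}}

\textbf{Claim (i). The closed convex hull of the normalized TD values is $\conv\{g_B\}$.}

\begin{proof}
Let $f:=(1-\gamma)u_p$. Multiplying \eqref{eq:td} by $-(1-\gamma)$ gives
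\[
\Phi^\top\big[(1-\gamma)D_p(f-r)+\gamma D_p(I-p)f\big]=0 .
\]
The matrix $\gamma D_p(I-p)$ is dominant with zero row and column sums. By Lemma~\ref{lem:sym}, the second term in the bracket equals $\sum_{z\text{ link}}\omega_z(z^\top f)z$ for some $\omega_z\ge0$. Comparing with \eqref{eq:normal}, we conclude that
\begin{equation}
\label{eq:isfit}
(1-\gamma)u_p\text{ is a fit to the reward targets, with anchor weights }(1-\gamma)d_p(x).
\end{equation}
Lemma~\ref{lem:ls} now gives $f\in\conv\{g_B\}$. Conversely, by Lemma~\ref{lem:ls} each $g_B$ is a limit of fits with positive weights. By Lemma~\ref{lem:realize}, each such fit is a normalized TD value.
\end{proof}

\noindent\textbf{Claim (ii). We have $\Pi_Av\in\conv\{\Pi_Bv\}$, and $K(\Phi)$ is the optimal factor.}

\begin{proof}
For small $\epsilon>0$, the vector $f:=\Pi_{A+\epsilon I}v$ is well defined and satisfies $\Phi^\top(A+\epsilon I)(f-v)=0$. Apply Lemma~\ref{lem:sym} to $A$ and $f-v$, and add $\epsilon$ to every anchor weight. Then $f$ satisfies \eqref{eq:normal} with targets $z^\top v$, so $f\in\conv\{\Pi_Bv\}$. This set is closed, and letting $\epsilon\to0$ shows that it contains $\Pi_Av$.

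For every $h\in\Lin$ we have $v-\Pi_Bv=(I-\Pi_B)(v-h)$. By convexity, $\norm{v-\Pi_Av}_\infty\le K(\Phi)\norm{v-h}_\infty$.

For optimality, choose $B$ and $v$ with $\norm{v}_\infty=1$ and $\norm{v-\Pi_Bv}_\infty=K(\Phi)$. The distance from $v$ to $\Lin$ is at most $1$. Take weights $1$ on $B$ and $\epsilon$ elsewhere, a model $p^\gamma$ from Lemma~\ref{lem:realize}, and the reward $(I-\gamma p^\gamma)v$. The value function is $v$, and the TD value tends to $\Pi_Bv$ as $\epsilon\to0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:features}}

\begin{proof}
Fix a basis $B$ and a state $s$, and expand $\Phi(s)=\sum_{z\in B}\kappa_z\Phi^\top z$. Then $f(s)=\sum_{z\in B}\kappa_zz^\top f$ for every $f\in\Lin$. By Cramer's rule, each $\kappa_z$ is a ratio of two determinants formed from the vectors $\Phi(s)$ and $\Phi^\top z'$, $z'\in B$.

(i) These vectors are unit vectors or differences of two unit vectors. They form a totally unimodular matrix, so $|\kappa_z|\le1$. Since $\one\in\Lin$ and links annihilate $\one$, the basis contains an anchor. Thus $\norm{\Pi_B}_\infty\le1+2(m-1)$ and $K(\Phi)\le2m$.

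Suppose that cell $i$ contains distinct states $x_i,y_i$. Take the anchor at $x_1$ and the links between $y_i$ and $x_{i+1}$ for $i<m$. These form a basis, and $(v-\Pi_Bv)(y_m)=\sum_{i=1}^m(v(y_i)-v(x_i))$. This functional has norm $2m$.

(ii) The vectors are integral and have Euclidean norm at most $\sqrt{2\ell}$. Hadamard's inequality bounds the numerator of $\kappa_z$ by $(2\ell)^{m/2}$, and the denominator is a nonzero integer. Hence
\begin{equation}
\label{eq:hadamard}
\norm{f}_\infty\le m(2\ell)^{m/2}\max_{z\in B}|z^\top f|\qquad\text{for all }f\in\Lin .
\end{equation}
Applying this to $g_B$ and to $\Pi_Bv$ gives both bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}

\begin{proof}
(i) By Thm.~\ref{thm:polytope}(i), $(1-\gamma)u_p(s)$ always lies between $\min_Bg_B(s)$ and $\max_Bg_B(s)$. This gives the upper bound for every $\gamma$.

Fix $\epsilon>0$. By Lemma~\ref{lem:ls}, there are two systems of positive weights whose fits at $s$ are within $\epsilon$ of the maximum and of the minimum, respectively. Let $\hat p^\gamma$ and $p^\gamma$ be the corresponding models from Lemma~\ref{lem:realize}. Both tend to $I$. For $\gamma$ near $1$, the Dirac measure at $p^\gamma$ therefore lies in the ball of radius $\alpha$ around the single estimate $\hat p^\gamma$. Hence
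\[
\liminf_{\gamma\to1}\,(1-\gamma)\mathcal R_s(\alpha,\gamma)\ge\max_Bg_B(s)-\min_Bg_B(s)-2\epsilon .
\]

(ii) Since $\Phi(s)\ne0$, some basis $B$ consisting of anchors contains $\one_s$. Since the other feature vectors span $\R^m$, some basis $B'$ consisting of anchors avoids $\one_s$. Then $g_B(s)=R_{\max}$ and $g_{B'}=0$.

For a positive distribution $\nu$, the model $p=(1-\delta)I+\delta\one\nu^\top$ is irreducible with stationary distribution $\nu$. As $\delta\to0$, \eqref{eq:td} shows that $(1-\gamma)u_p$ tends to the $\nu$-weighted least-squares fit of $r$. By Lemma~\ref{lem:ls}, one choice of $\nu$ makes this fit arbitrarily close to $g_B$, and another makes it arbitrarily close to $g_{B'}$. The rows of the two resulting models differ by at most $\delta$ in total variation, which is eventually below $\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dependent}}

We use a perturbation bound that involves the conditioning of only one of the two models.

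\begin{lemma}
\label{lem:perturb}
Let $p,\hat p\in\Prec$ with $\chi(\hat p)\le\chi$ and $\tau(\hat p)\le\tau$, and let $\Delta:=\max_x\norm{p_x-\hat p_x}_{\rm TV}$. Then $\norm{d_p-d_{\hat p}}_1\le2\tau\Delta$ and
\[
\norm{u_{\hat p}-u_p}_\infty\le\frac{\chi(4\tau+2)}{1-\gamma}\,(R_{\max}+\norm{u_p}_\infty)\,\Delta .
\]
\end{lemma}

\begin{proof}
The first bound follows from $(d_p-d_{\hat p})^\top(I-\hat p)=d_p^\top(p-\hat p)$.

Fix $s$, let $\hat A:=D_{\hat p}(I-\gamma\hat p)$, and set $h:=\Phi(\Phi^\top\hat A^\top\Phi)^{-1}\Phi(s)\in\Lin$. Then $f(s)=h^\top\hat Af$ for every $f\in\Lin$. By \eqref{eq:coercive},
\[
\norm{h}_\infty^2\le\chi\norm{h}_{d_{\hat p}}^2\le\frac{\chi}{1-\gamma}h^\top\hat Ah=\frac{\chi}{1-\gamma}h(s),
\]
so $\norm{h}_\infty\le\chi/(1-\gamma)$. Using \eqref{eq:td} first for $\hat p$ and then for $p$,
\begin{align*}
u_{\hat p}(s)-u_p(s)&=h^\top D_{\hat p}(r+\gamma\hat p\,u_p-u_p)\\
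&=h^\top\big[(D_{\hat p}-D_p)(r+\gamma p\,u_p-u_p)+\gamma D_{\hat p}(\hat p-p)u_p\big].
\end{align*}
The bracket has $\ell_1$ norm at most $2\tau\Delta(R_{\max}+2\norm{u_p}_\infty)+2\Delta\norm{u_p}_\infty$, which proves the second bound.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:dependent}]
Thm.~\ref{thm:polytope}(i) gives $\norm{u_p}_\infty\le G/(1-\gamma)$ on all of $\Prec$. Apply Lemma~\ref{lem:perturb} with $\hat p=\hat p_i$ and bound $\Delta$ by $\sum_x\norm{p_x-\hat p_{i,x}}_{\rm TV}$. After integrating against $\mu_i$ and averaging over $i$, this sum is at most $|\St|\alpha$.
\end{proof}

\section{Exponential Lower Bounds}

\subsection{The Construction}

Fix $1\le k\le N-2$ and $q\in(0,1)$, and let $r=\one_{(1,0)}$. The \emph{core} is the set of states with neither coordinate in $[k]$. Define
\begin{align*}
x_{2l-1}&:=(l,l-1),& x_{2l}&:=(l,l) &&(1\le l\le k),\\
x'_{2l-1}&:=(l-1,N-1),& x'_{2l}&:=(N-1,l-1) &&(2\le l\le k).
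\end{align*}
These states are distinct and lie outside the core. Let $\sigma$ be the involution that swaps $x_h$ and $x'_h$ for $3\le h\le2k$ and fixes every other state. Let $\Sigma$ be its permutation matrix.

Assign level $0$ to the core, level $h$ to $x_h$ and $x'_h$, and level $2k+1$ to all remaining states. For $\epsilon>0$, let $\nu_\epsilon$ be the distribution proportional to $\epsilon^{\mathrm{level}(x)}$, and set
\[
p_\epsilon:=q\Sigma+(1-q)\one\nu_\epsilon^\top .
\]
This matrix is positive. Since $\sigma$ preserves levels, its stationary distribution is $\nu_\epsilon$. As $\epsilon\to0$, $\nu_\epsilon$ tends to the uniform distribution $\nu_0$ on the core, and $p_\epsilon$ tends to $p_0:=q\Sigma+(1-q)\one\nu_0^\top$. The complement of the core has uniform measure $2k/N-k^2/N^2$. Hence, for small $\epsilon$,
\begin{equation}
\label{eq:tv}
\norm{\nu_\epsilon-\one/N^2}_{\rm TV}<2k/N .
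\end{equation}

\begin{lemma}
\label{lem:fibonacci}
For every $\lambda\in[0,1]$,
\[
\limsup_{\epsilon\to0}u^\lambda_{p_\epsilon}(0,k)\le-\big(1+(1-\lambda)\gamma q/2\big)^{2k-2}.
\]
\end{lemma}

\begin{proof}
By Thm.~\ref{thm:polytope}(ii), the vectors $u^\lambda_{p_\epsilon}$ are bounded. It suffices to prove the inequality for an arbitrary limit point $u\in\Lin$. Along the corresponding sequence, the residuals
\[
\psi_\epsilon:=(I-\gamma\lambda p_\epsilon)^{-1}(r+\gamma p_\epsilon u^\lambda_{p_\epsilon}-u^\lambda_{p_\epsilon})
\]
converge to $\psi:=(I-\gamma\lambda p_0)^{-1}(r+\gamma p_0u-u)$. The TD($\lambda$) equations state that
\begin{equation}
\label{eq:test}
\sum_x\nu_\epsilon(x)f(x)\psi_\epsilon(x)=0\qquad\text{for all }f\in\Lin .
\end{equation}

\emph{The core.} The core is closed under $p_0$ and carries no reward, so $\psi=-(I-\gamma_\lambda p_0^{(\lambda)})u$ on it. Take $f=u$ in \eqref{eq:test} and pass to the limit. Since $\nu_0$ is stationary for $p_0^{(\lambda)}$, \eqref{eq:coercive} gives $(1-\gamma_\lambda)\norm{u}_{\nu_0}^2\le0$. Thus $u$ and $\psi$ vanish on the core. We may therefore write $u(i,j)=a_i+c_j$ with $a_i=c_i=0$ for $i\notin[k]$. With $\beta:=\gamma q$, the definition of $\psi$ becomes
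\begin{equation}
\label{eq:local}
\psi(x)-\lambda\beta\,\psi(\sigma x)=r(x)+\beta u(\sigma x)-u(x)\qquad\text{for all }x .
\end{equation}

\emph{The rare rows and columns.} For $l\in[k]$, the unique state of lowest level in grid row $l$ is $x_{2l-1}$. The unique state of lowest level in grid column $l$ is $x_{2l}$. Take for $f$ the indicator of this row or column, divide \eqref{eq:test} by the mass of that state, and pass to the limit. We obtain $\psi(x_h)=0$ for all $h\in[2k]$.

\emph{The recursion.} The states $x_1$ and $x_2$ are fixed by $\sigma$, so \eqref{eq:local} gives $u(x_1)=1/(1-\beta)$ and $u(x_2)=0$. For $h\ge3$, \eqref{eq:local} at $x_h$ and at $x'_h$ reads
\[
-\lambda\beta\,\psi(x'_h)=\beta u(x'_h)-u(x_h),\qquad \psi(x'_h)=\beta u(x_h)-u(x'_h).
\]
Eliminating $\psi(x'_h)$ yields
\[
u(x_h)=b\,u(x'_h),\qquad b:=\frac{(1-\lambda)\beta}{1-\lambda\beta^2}\in[(1-\lambda)\beta,\,1].
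\]
Put $F_{2l-1}:=a_l$ and $F_{2l}:=-c_l$. For odd $h\ge3$ we have $u(x_h)=F_h-F_{h-1}$ and $u(x'_h)=F_{h-2}$. For even $h\ge4$, both expressions change sign. Therefore
\[
F_1=F_2=\frac1{1-\beta},\qquad F_h=F_{h-1}+bF_{h-2}\quad(3\le h\le2k).
\]
The number $\rho:=1+b/2$ satisfies $\rho^2\le\rho+b$, so $F_h\ge\rho^{h-2}$ by induction. Finally, $u(0,k)=c_k=-F_{2k}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:grid}}

We record three facts about a regular model $\hat p$.
\begin{itemize}
\item It is the average of $U$ and a stochastic matrix. Hence $\norm{\xi^\top\hat p}_1\le\frac12\norm{\xi}_1$ whenever $\xi^\top\one=0$, and $\tau(\hat p)\le2$.
\item The leverage $\max_{0\ne f\in\Lin}f(x)^2/\norm{f}^2_{d_{\hat p}}=\Phi(x)^\top(\Phi^\top D_{\hat p}\Phi)^{-1}\Phi(x)$ has mean $m$ under the uniform distribution. It does not depend on $x$, because permutations of the grid rows and columns preserve $\Lin$. Thus $\chi(\hat p)=m$.
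\item For $r=\one_{(1,0)}$, we have $\norm{u_{\hat p}}_\infty\le N\norm{u_{\hat p}}_{d_{\hat p}}\le NH\norm{r}_{d_{\hat p}}=H$.
\end{itemize}

\noindent\textbf{Claims (i)--(iii). The bounds on the best coefficient and on the gap hold.}

\begin{proof}
In each lower bound we take $s=(0,k)$, use Lemma~\ref{lem:fibonacci} with $\lambda=0$, and bound the empirical value from below by $-H$.

(i) At radius $1$, the ball contains the Dirac measure at every $p\in\Prec$. Take $k=N-2$, so that $2k-2=m-5$, and let $q\to1$. This gives the lower bound. For the upper bound, Cor.~\ref{cor:features}(ii) with $\ell=2$ gives $G\le m2^m$. Thm.~\ref{thm:dependent} then yields $\eta_s^*\le10N^2m(1+m2^m)H^2\le20m^42^mH^2$.

(ii) Take $q=\alpha/2$ and $k=\lfloor\alpha N/4\rfloor$. By \eqref{eq:tv}, for small $\epsilon$ every row of $p_\epsilon$ is within $q+2k/N\le\alpha$ of the uniform distribution.

(iii) Take $q=1/2$, $k=\lfloor\alpha N\rfloor$ and $\hat p=\frac12\Sigma+\frac12U$. This model is regular. By \eqref{eq:tv}, for small $\epsilon$ every row of $p_\epsilon$ is within $k/N\le\alpha$ of the corresponding row of $\hat p$.
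\end{proof}

\noindent\textbf{Claim (iv). Moving every row by at most $\alpha$ changes the TD value by at most $460N^3H^2\alpha2^{32\alpha N}$.}

\begin{proof}
Let $f:=(1-\gamma)u_p$. We show that
\begin{equation}
\label{eq:goal}
\norm{f}_\infty\le22N^2\,2^{32\alpha N}.
\end{equation}
The claim then follows from Lemma~\ref{lem:perturb} with $\chi=2N$ and $\tau=2$. If $\alpha\ge1/16$, then \eqref{eq:goal} follows from $\norm{f}_\infty\le G\le m2^m$. Assume from now on that $\alpha<1/16$.

Call a state \emph{light} if $d_p(x)<1/(2N^2)$ and \emph{heavy} otherwise. By Lemma~\ref{lem:perturb}, $\sum_x(N^{-2}-d_p(x))_+\le2\alpha$, so at most $4\alpha N^2$ states are light. Call a grid row or column \emph{bad} if at least $N/2$ of its states are light, and \emph{good} otherwise. There are at most $8\alpha N<N/2$ bad rows, and the same holds for columns. Their total number $J$ satisfies $J\le16\alpha N<N$.

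Since $\norm{f}_{d_p}\le1$, we have $|f|\le M:=\sqrt2N$ on heavy states. A good row has more than $N/2$ heavy states, so some heavy state $(i_0,j_0)$ lies in a good row and a good column. Write $f(i,j)=a_i+c_j$ with $c_{j_0}=0$, so that $|a_{i_0}|\le M$. Any two good rows have heavy states in a common column, which gives $|a_i|\le3M$ for every good row $i$. In the same way, $|c_j|\le2M$ for every good column $j$. Let $f^{\rm good}$ be obtained from $f$ by setting the coefficients of the bad rows and columns to zero. Then $\norm{f^{\rm good}}_\infty\le5M$, and we are done if $J=0$.

Otherwise, the indicators of the bad rows and columns are $J$ linearly independent binary features with at most two ones per state. By \eqref{eq:isfit}, $f$ satisfies \eqref{eq:normal} with the reward targets $t_z$. Testing those equations only against the $J$ bad indicators shows that $f-f^{\rm good}$ is the fit, for these features, to the targets $t_z-z^\top f^{\rm good}$. These targets are at most $10M$ in absolute value. Lemma~\ref{lem:ls} and \eqref{eq:hadamard}, applied to the $J$ features, give $\norm{f-f^{\rm good}}_\infty\le10MJ2^J$. Hence
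\[
\norm{f}_\infty\le5M+10MJ2^J\le22N^2\,2^{16\alpha N},
\]
which proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lambda}}

\begin{proof}
(i) Apply Lemma~\ref{lem:fibonacci} with $k=N-2$ and let $q\to1$.

(ii) The feature matrix is a submatrix of the incidence matrix of a complete bipartite graph, so it is totally unimodular. For a basis consisting of anchors, the coefficients $\kappa_z$ in the proof of Cor.~\ref{cor:features} therefore lie in $\{0,\pm1\}$, and $\norm{\Pi_B}_\infty\le m$. Lemma~\ref{lem:ls} with zero link weights gives $\norm{\Pi_{D_p}}_\infty\le m$.

The TD($\lambda$) equations are equivalent to
\[
u_p^\lambda=\Pi_{D_p}\big[v_p+\gamma_\lambda p^{(\lambda)}(u_p^\lambda-v_p)\big].
\]
Since $\gamma_\lambda\le(1-\lambda)/(1-\gamma)\le1/(2m)$, we obtain
\[
\norm{u_p^\lambda}_\infty\le m\norm{v_p}_\infty+\tfrac12\big(\norm{u_p^\lambda}_\infty+\norm{v_p}_\infty\big).
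\]
Thus $\norm{u_p^\lambda}_\infty\le(2m+1)\norm{v_p}_\infty\le(2m+1)/(1-\gamma)$.
\end{proof}

\end{document}
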